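# Participation Limits of Fixed-Score Scheduling for Federated Learning over Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the asynchronous federated learning (FL) design of Hu, Chen and Larsson, the server shortlists at most half of its $N$ devices by channel quality and schedules the $R$ whose labels are best balanced. We ask how much can be gained by replacing label balance with any other fixed score, assuming i.i.d. fading and a fixed tie-breaking rule. With all devices ready, $R$ fixed and $N\to\infty$, the largest effective number of participating devices is exactly $R(2^{R+1}-1)$ under equal aggregation weights. Under arbitrary convex weights it lies between $3^R$ and $R3^R$. The upper bounds have finite-$N$ forms, which give error floors on deterministic asynchronous timetables even for i.i.d. data. For Gaussian mean estimation in the same limit, the best score combined with an unrestricted server has error $\Theta((\log t)^{-R})$ after $t$ rounds, whereas random scheduling achieves $O(1/t)$. Under a density condition on the label proportions, label balancing attains the equal-weight optimum but forces an error of order at least $1/\log t$.

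***Index terms***—Federated learning, wireless networks, scheduling, aggregation, lower bounds

## I. Introduction

Federated learning (FL) trains a common model on data that remain on user devices [2]. A wireless uplink can carry only a few model updates per round, so the scheduling policy decides whose data the model reflects. A large population is useful only if the scheduler draws on it.

Hu, Chen and Larsson [1] proposed a two-step policy for asynchronous FL with periodic aggregation. The server keeps the ready devices with the best channels, up to half of the population. Among these, it schedules the $R$ devices with the smallest joint label variance, and it weights their models by age. Their convergence bound contains a term that persists as the learning rate vanishes, but no lower bound is given. Since fading redraws the shortlist in every round, one might expect a better score or better weights to spread participation over the population and remove that term.

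Several works address uneven participation. Upper bounds with a selection-bias term are derived in [3], [5]. The participation rates achievable under intermittent availability are characterized in [4], where the server may randomize and use the scheduling history. History is also used in age-based scheduling [7]. Concentration of participation on a few devices is observed experimentally in [6]. These works do not determine how many devices a fixed score can reach when the channel is the only source of randomness.

The closest mathematical results come from other areas, because a fixed score is a decision list of width $R$. Lovett, Wu and Zhang [8] proved that, on uniform inputs, such a list is $\varepsilon$-approximated by $(2+R^{-1}\log(1/\varepsilon))^{O(R)}$ of its rules. This already shows concentration on $2^{O(R)}$ devices under independent availability, with an unspecified constant in the exponent. Haghifam *et al.* [9] bounded the information in a stable compression scheme of size $R$ by $2R$ bits. In their sampling model, this corresponds to at most $R4^R$ effective devices. We obtain the exact limit for equal weights, whose base is $2$, and show that the base is $3$ for arbitrary weights.

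Our contributions, all for i.i.d. fading and fixed tie-breaking, are as follows.

- We prove a sharp inequality for the overlap of two independently scheduled sets. It limits the effective number of devices under equal weights to $R(2^{R+1}-1)$ as $N\to\infty$. With all devices ready, this value is attained, and nearly full participation becomes possible at $R2^R\asymp N$.
- We show that convex aggregation weights can raise the exponential base from $2$ to $3$, and no further.
- We derive error floors for the algorithm of [1] under every fixed score. For $R\ge2$, large populations and large condition numbers, the persistent term in [1, Theorem 1] is tight within a factor of 25. This holds with all devices ready, equal weights and no sparsification.
- For Gaussian mean estimation with all devices ready and $N\to\infty$, we determine the best error of any score and any server within a factor $O(R^{3/2})$. We also locate the label-variance score relative to these limits.

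## II. System Model

The device set is $\mathcal N=\{1,\dots,N\}$, where $N$ is a multiple of 4. We write $M=N/2$ and assume $1\le R\le N/4$. The local data sets have equal sizes, so the global loss is $F=\frac1N\sum_kF_k$ on $\mathbb R^d$. The minimizers of $F$ and $F_k$ are $\boldsymbol\theta^*$ and $\boldsymbol\theta_k^*$.

### A. Asynchronous FL with Periodic Aggregation

We follow [1]. In round $t$, the devices in $\mathcal K(t)$ are ready, and $R$ of them form the scheduled set $\Pi(t)$. Device $k$ has trained from the model $\boldsymbol\theta(s_k(t))$, whose age is $a_k(t)=t-s_k(t)$. Its update $\boldsymbol u_k(t)$ is the displacement after $E$ unbiased stochastic gradient steps, with constant learning rate $\alpha>0$, on
$$F_k(\boldsymbol\theta)+\tfrac\lambda2\|\boldsymbol\theta-\boldsymbol\theta(s_k(t))\|^2,\qquad\lambda\ge0.$$

The device keeps $r_t$ uniformly chosen coordinates and quantizes them without bias. The received vector $\hat{\boldsymbol u}_k(t)$ therefore has conditional mean $(r_t/d)\boldsymbol u_k(t)$. Under the equal-bit allocation of [1], $r_t$ is a symmetric function of the capacities of the scheduled devices. Starting from a deterministic $\boldsymbol\theta(1)$, the server computes
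$$\boldsymbol\theta(t+1)=\sum_{k\in\Pi(t)}w_k(t)\big[\boldsymbol\theta(s_k(t))+\hat{\boldsymbol u}_k(t)\big].\tag{1}$$

### B. Fixed-Score Scheduling

The shortlist $X(t)$ consists of the $\min\{M,|\mathcal K(t)|\}$ ready devices with the highest capacities $C_k(t)$.

**Definition 1** (*Fixed score*). A fixed score is a total order $\prec$ on the $R$-subsets of $\mathcal N$, chosen independently of the channels. We write $f(X)$ for the first $R$-subset of $X$ in this order. The scheduler sets $\Pi(t)=f(X(t))$.

Minimizing any time-invariant set function with a fixed tie-breaking rule gives such an order. The choice in [1] is the label variance, which up to a constant factor is
$$\Omega(S)=\Big\|\sum_{k\in S}\big(\boldsymbol b_k-\tfrac1\omega\boldsymbol 1\big)\Big\|^2.\tag{2}$$
Here $\boldsymbol b_k$ lists the proportions of the $\omega$ labels at device $k$.

A *weight rule* assigns to each $R$-set $S$ a probability vector $\boldsymbol w(S)$ supported on $S$. Each round of (1) may use its own predetermined rule. On a deterministic timetable, this includes the age-aware weights $w_k\propto\gamma^{a_k(t)}$ of [1].

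### C. Motivation of the Participation Metric

An average of independent estimates of variance $\sigma^2$, taken with weights $\pi_k$, has variance $\sigma^2\sum_k\pi_k^2$. This leads to the following metric.

**Definition 2** (*Effective number of devices*). For a given ready set, score and weight rule, let
$$\boldsymbol\pi=\mathbb E[\boldsymbol w(f(X))],\qquad N_{\rm eff}=1/\|\boldsymbol\pi\|^2,$$
where the expectation is over the channels.

Uniform participation gives $N_{\rm eff}=N$. We ask how close one can come to this by changing the score, then the weights, and finally the entire server algorithm.

## III. Scheduling and Aggregation Designs

Two designs will be used to show that the bounds are sharp. Each places certain sets first and orders the remaining sets arbitrarily.

### A. Block Score

List $\lfloor N/R\rfloor$ disjoint $R$-sets $B_1\prec B_2\prec\cdots$ and use equal weights. This is the tribes construction of Ben-Or and Linial [10], read as a scheduler.

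### B. Tree Score with Leaf Weighting

Place distinct devices on the non-root nodes of a complete $m$-ary tree of depth $R$, with $m$ as large as $N$ allows. A root-to-leaf path is an $R$-set, identified by its child indices $(j_1,\dots,j_R)$. List the paths in lexicographic order, and give all the weight of a path to its leaf.

## IV. Convergence Analysis

The following assumptions hold throughout.

**Assumption 1** (*Timetable*). The sets $\mathcal K(t)$ and the ages are deterministic, with $|\mathcal K(t)|\ge R$ and $0\le a_k(t)\le a_{\lim}$. At most $Q$ different ready sets occur.

If all devices start together and have fixed training times, each ready set is a union of speed classes, so $Q\le2^{a_{\lim}}$. We say that *all devices are ready* if $\mathcal K(t)=\mathcal N$ for every $t$. In that case $Q=1$ and all ages are zero.

**Assumption 2** (*Channels*). The capacities $C_k(t)$ are i.i.d. over $k$ and $t$, with a continuous distribution. Also, $\mathbb E[r_t]\ge r_{\min}>0$.

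The shortlist is thus a uniformly random subset of the ready set, of the prescribed size. We define
$$\Lambda_2=\binom NR\Big/\binom{N/2}R,\qquad\Lambda_3=\binom{3N/4}R\Big/\binom{N/4}R.$$
We have $\Lambda_2\ge2^R$. If $R^2/N\to0$, then $\Lambda_2\sim2^R$ and $\Lambda_3\sim3^R$.

### A. Effective Number of Devices

**Theorem 1.** *With equal weights, every ready set and every fixed score satisfy*
$$N_{\rm eff}\le R(2\Lambda_2-1).\tag{3}$$
*If all devices are ready, then:*

1. *For fixed $R$, the block score has $N_{\rm eff}\to R(2^{R+1}-1)$ as $N\to\infty$.*
2. *For every $N$ and $R$, some fixed score has $1/N_{\rm eff}\le1/N+1/(R\Lambda_2)$.*

*Proof.* See Section VII-A. ∎

**Remark 1.** If $R2^R/N\to0$, then $N_{\rm eff}/N\to0$ for every score. If $R2^R/N\to\infty$ and all devices are ready, then $N_{\rm eff}/N\to1$ for some score. With equal weights, the transition is therefore at $R=\log_2N-\log_2\log_2N+O(1)$.

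**Theorem 2.** *Every ready set, fixed score and weight rule satisfy*
$$N_{\rm eff}\le R\Lambda_3.\tag{4}$$
*If all devices are ready and $R$ is fixed, the tree score with leaf weighting has $N_{\rm eff}\to3^R$ as $N\to\infty$.*

*Proof.* See Section VII-B. ∎

### B. Error Floors

We first consider statistically identical devices.

**Definition 3** (*Gaussian mean task*). The losses are $F_k(\boldsymbol\theta)=\frac12\|\boldsymbol\theta-\boldsymbol z_k\|^2$. The $\boldsymbol z_k$ are i.i.d. Gaussian with unknown mean $\boldsymbol\phi$ and covariance $(\sigma^2/d)\boldsymbol I$. They are independent of the score and the channels.

Here $\boldsymbol\theta^*=\frac1N\sum_k\boldsymbol z_k$, and expectations include the data.

**Theorem 3.** *Run (1) on the Gaussian mean task with any fixed score, any $E\ge1$ and $\alpha(1+\lambda)\le1$. Let $\bar N=R(2\Lambda_2-1)$ for equal weights and $\bar N=R\Lambda_3$ for arbitrary weight rules. Then*
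$$\liminf_{t\to\infty}\mathbb E\|\boldsymbol\theta(t)-\boldsymbol\theta^*\|^2\ge\sigma^2\Big(\frac1{Q\bar N}-\frac1N\Big).\tag{5}$$
*Conversely, suppose that all devices are ready, $E=1$, gradients are exact and uncompressed, and the weight rule is time-invariant. Then the limiting error is at most $\sigma^2(1/N_{\rm eff}-1/N+\alpha)$.*

*Proof.* See Section VII-C. ∎

In the setting of the converse, the best equal-weight floor thus tends to $\sigma^2/[R(2^{R+1}-1)]$ as $N\to\infty$ and $\alpha\to0$.

For heterogeneous losses, write $\kappa=L/\mu$. The heterogeneity parameter of [1] equals $\zeta=\max_k\|\boldsymbol\theta_k^*-\boldsymbol\theta^*\|^2$.

**Theorem 4.** *Let $R\ge2$, $d\ge2$, $\kappa\ge100$ and $N\ge8R6^R\kappa^2$. Suppose that all devices are ready, the weights are equal, $E=1$ and $\alpha\le1/L$. For every fixed score and every $\zeta>0$, there are $L$-smooth, $\mu$-strongly convex quadratic losses with heterogeneity $\zeta$ for which (1) satisfies*
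$$\liminf_{t\to\infty}\mathbb E\|\boldsymbol\theta(t)-\boldsymbol\theta^*\|^2\ge\kappa\zeta/25.$$

*Proof.* See Section VII-D. ∎

**Remark 2.** As $\alpha\to0$, the asymptotic bound of [1, Theorem 1] tends to $\kappa\zeta d/r_{\min}$. Without sparsification, $r_{\min}=d$. Under the conditions of Theorem 4, neither a sharper analysis nor another fixed score can then improve this limit by more than a factor of 25.

### C. Arbitrary Server Algorithms

A server could store updates and give more weight to rarely scheduled devices. It must still wait for those devices to be scheduled. Let $D(t)$ be the number of distinct devices scheduled in rounds $1,\dots,t$. A *server estimate* $\hat{\boldsymbol\theta}(t)$ is any function of their vectors $\boldsymbol z_k$, the score, the channels and independent randomness.

**Theorem 5.** *On the Gaussian mean task, every fixed score and every server estimate satisfy*
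$$\sup_{\boldsymbol\phi}\mathbb E\|\hat{\boldsymbol\theta}(t)-\boldsymbol\theta^*\|^2\ge\sigma^2\Big(\frac1{\mathbb ED(t)}-\frac1N\Big).\tag{6}$$
*Let $\ell\ge2R$ be an integer. If $N\ge4R^2$ and $t\le2^\ell$, then*
$$\mathbb ED(t)\le12\,QR^{3/2}\binom\ell R.\tag{7}$$
*Conversely, let all devices be ready, $t=2^\ell$, and $N$ be sufficiently large in terms of $R$ and $\ell$. Under the tree score, averaging $\boldsymbol z_k$ over the distinct scheduled devices gives error at most $12\sigma^2/\binom\ell R$.*

*Proof.* See Section VII-E. ∎

**Remark 3.** Fix $R$, let all devices be ready, and take $N\to\infty$ first. The optimal error over scores and servers is then $\Theta(\sigma^2(\log t)^{-R})$, with constants depending on $R$. Scheduling uniformly at random from the shortlist reaches $Rt$ distinct devices in this limit, and so achieves $\sigma^2/(Rt)$.

### D. The Label-Variance Score

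**Theorem 6.** *Fix $R$ and $\omega\ge2$, and let all devices be ready. Suppose that the $\boldsymbol b_k$ are i.i.d. with a bounded density on the simplex, bounded away from zero near its center. Under the score (2), as $N\to\infty$:*

1. *With equal weights, $N_{\rm eff}\to R(2^{R+1}-1)$ in probability. The maximum of $N_{\rm eff}$ over all weight rules has the same limit.*
2. *For each fixed $t$, $\limsup_N\mathbb ED(t)\le R(2^R\ln t+2)$.*

*Proof.* See Section VII-F. ∎

**Remark 4.** In this model, the score of [1] is asymptotically optimal for $N_{\rm eff}$ under equal weights, and reweighting brings it no asymptotic gain. By (6), every server using it has worst-case error of order at least $1/\log t$ in the limit.

**Remark 5.** If a scheduler alternates among $G$ scores on a predetermined timetable, (5) and (7) hold with $GQ$ in place of $Q$. The proofs are the same, with rounds grouped by both ready set and score. Random tie-breaking and scores that depend on gradients or on the scheduling history are outside Definition 1. Tie-breaking can matter when many devices share a label histogram.

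## V. Numerical Examples

The table evaluates the limiting formulas. No simulation is involved.

| $R$ | Equal-weight optimum | Tree score, leaf weights | Upper bound, any weights |
|---|---|---|---|
| 2 | 14 | 9 | 18 |
| 4 | 124 | 81 | 324 |
| 8 | 4,088 | 6,561 | 52,488 |
| 10 | 20,470 | 59,049 | 590,490 |

The main comparisons in [1] use $(N,R)=(40,8)$ and $(100,30)$. There the bound (3) exceeds $N$, so it does not conflict with the reported gains. For $N=10^6$ and $R=8$, however, (3) allows only about $0.41\%$ of the population.

For $R=2$ and $t=2^{20}$, Theorem 6 shows that label balancing reaches at most 115 devices on average as $N\to\infty$, despite more than two million uploads.

## VI. Conclusions

We determined how far channel shortlisting followed by a fixed score can spread participation under i.i.d. fading. With all devices ready and $N\to\infty$, the equal-weight optimum is exactly $R(2^{R+1}-1)$ effective devices, and convex weights raise the base to 3. Server memory does not restore a polynomial learning rate in this limit. When $R$ is well below $\log_2N$ and there are few ready sets, the selection rule itself must vary in order to use the population.

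Some gaps remain. Theorem 2 leaves a factor $R$, and Theorem 5 leaves a factor $O(R^{3/2})$. We have not shown that the dependence on $Q$ is sharp.

## VII. Appendix

For a ready set $\mathcal K$ of size $n$, let $X$ and $X'$ be independent shortlists. Put
$$\Pi=f(X),\qquad\Pi'=f(X'),\qquad P(S)=\mathbb P(\Pi=S),\qquad c=\mathbb P(\Pi=\Pi').$$
If $n\le M$, then $\Pi$ is deterministic and $N_{\rm eff}\le R$, so (3) and (4) hold. In proving them we assume $M<n\le N$.

### A. Proof of Theorem 1

The key step says that if the scheduler often gets as far as $S$ in its list, it must also often stop at a set overlapping $S$.

**Lemma 1.** *If $M<n\le N$, every $R$-set $S\subseteq\mathcal K$ satisfies*
$$\mathbb E\big[|f(X)\cap S|\,\mathbf 1\{f(X)\preceq S\}\big]\ge\frac R{\Lambda_2}\,\mathbb P(f(X)\succeq S).\tag{8}$$

*Proof.* See Section VII-G. ∎

Let $J=\mathbb E|\Pi\cap\Pi'|=\sum_k\mathbb P(k\in\Pi)^2$. With equal weights, $J=R^2/N_{\rm eff}$. Average (8) over $S=\Pi'$. By symmetry between $\Pi$ and $\Pi'$,
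$$\frac{J+Rc}2\ge\frac R{\Lambda_2}\cdot\frac{1+c}2.$$
Since $Rc\le J$, this gives
$$J\ge\frac R{\Lambda_2}-\Big(1-\frac1{\Lambda_2}\Big)Rc\ge\frac R{\Lambda_2}-\Big(1-\frac1{\Lambda_2}\Big)J.$$
Hence $J\ge R/(2\Lambda_2-1)$, which is (3).

Now let $n=N\to\infty$. The shortlist indicators of any fixed number of devices converge to independent fair bits. For each fixed $j$, therefore,
$$P(B_j)\to p_j:=2^{-R}(1-2^{-R})^{j-1}.\tag{9}$$
The $p_j$ sum to one, so the convergence holds in total variation. Consequently,
$$\|\boldsymbol\pi\|^2\to\frac1R\sum_jp_j^2=\frac1{R(2^{R+1}-1)},$$
which proves part 1.

For part 2, choose the order uniformly at random. Fix $X$ and $X'$, and put $I=|X\cap X'|$. Let $S$ be the first $R$-set contained in $X$ or in $X'$. It lies in both with probability at most $\binom IR/\binom MR$, and then the overlap is $R$.

Otherwise, say $S\subseteq X$ and $S\not\subseteq X'$. Given $S$, the set $f(X')$ is a uniform $R$-subset of $X'$, so the expected overlap is $R|S\cap X'|/M$. Moreover, $S$ is uniform among the $R$-subsets of $X$ not contained in $X'$. Excluding the subsets contained in $X'$ can only lower the mean of $|S\cap X'|$, so this mean is at most $RI/M$. Thus the average of $J$ over orders is at most
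$$R\,\mathbb E\Big[\binom IR\Big/\binom MR\Big]+\frac{R^2\,\mathbb EI}{M^2}=\frac R{\Lambda_2}+\frac{R^2}N.$$
Some order does at least as well as the average. ∎

### B. Proof of Theorem 2

The weights are nonnegative and $\|\boldsymbol w(S)\|^2\ge1/R$. Hence
$$\|\boldsymbol\pi\|^2=\mathbb E\langle\boldsymbol w(\Pi),\boldsymbol w(\Pi')\rangle\ge c/R.$$

We bound $c$ with the union argument used in min-wise hashing [11]. If $f(X\cup X')\subseteq X\cap X'$, then $\Pi=\Pi'$. Given the union, the intersection is a uniform subset of it, of size $I=2M-|X\cup X'|$. Therefore
$$c\ge\mathbb E\,g(I),\qquad g(x)=\prod_{i=0}^{R-1}\frac{(x-i)_+}{2M-x-i}.$$
On $[0,M]$, the functions $(x-i)_+$ and $1/(2M-x-i)$ are nonnegative, nondecreasing and convex. Their product $g$ has the same properties. Since $\mathbb EI=M^2/n\ge N/4$, Jensen's inequality gives $c\ge g(N/4)=1/\Lambda_3$. This proves (4).

Under the tree score, the path $(j_1,\dots,j_R)$ is scheduled whenever its nodes are shortlisted and none of their earlier siblings is. For $n=N\to\infty$, this event has limiting probability $2^{-(j_1+\cdots+j_R)}$. These limits sum to one, so
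$$P(j_1,\dots,j_R)\to2^{-(j_1+\cdots+j_R)}\tag{10}$$
in total variation. Distinct paths have distinct leaves. Thus $\|\boldsymbol\pi\|^2\to(\sum_{j\ge1}4^{-j})^R=3^{-R}$. ∎

### C. Proof of Theorem 3

Starting from $\boldsymbol\theta$, the mean local displacement at device $k$ obeys
$$\boldsymbol v_{\tau+1}=(1-\alpha(1+\lambda))\boldsymbol v_\tau+\alpha(\boldsymbol z_k-\boldsymbol\theta),\qquad\boldsymbol v_0=\boldsymbol 0.$$
After $E$ steps it equals $\eta(\boldsymbol z_k-\boldsymbol\theta)$, where
$$\eta=\frac{1-(1-\alpha(1+\lambda))^E}{1+\lambda}\in(0,1].$$

Given $X(t)$, the shortlisted capacities are exchangeable, and their law does not depend on which devices form $X(t)$. Hence $r_t$ is independent of $\Pi(t)$. The pair is also independent of the data and of earlier rounds.

Let $\boldsymbol m(t)=\mathbb E[\boldsymbol\theta(t)\mid\boldsymbol z_1,\dots,\boldsymbol z_N]$ and $\eta_t=\eta\,\mathbb E[r_t]/d$. Let $\boldsymbol\pi(t)$ be the vector of Definition 2 for round $t$. Then (1) gives
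$$\boldsymbol m(t+1)=\sum_k\pi_k(t)\big[(1-\eta_t)\boldsymbol m(s_k(t))+\eta_t\boldsymbol z_k\big].$$
By induction,
$$\boldsymbol m(t)=c_0(t)\boldsymbol\theta(1)+\sum_ky_k(t)\boldsymbol z_k,\qquad\boldsymbol y(t)=\sum_{s=1}^{t-1}c_s(t)\boldsymbol\pi(s),$$
where $c_0(t),\dots,c_{t-1}(t)$ are deterministic, nonnegative and sum to one. Also,
$$c_0(t+1)\le(1-\eta r_{\min}/d)\max_kc_0(s_k(t)).$$
The ages are bounded, so $c_0(t)\to0$.

Grouping rounds by ready set gives $\boldsymbol y(t)=\sum_{\mathcal K}q_{\mathcal K}\boldsymbol\pi^{\mathcal K}$, with $\sum_{\mathcal K}q_{\mathcal K}=1-c_0(t)$. Each $\boldsymbol\pi^{\mathcal K}$ is the vector of Definition 2 for a convex combination of the weight rules used with $\mathcal K$. Such a combination is again a weight rule, and it has equal weights if all its components do. By nonnegativity, Theorems 1 and 2, and the Cauchy–Schwarz inequality,
$$\|\boldsymbol y(t)\|^2\ge\sum_{\mathcal K}\frac{q_{\mathcal K}^2}{\bar N}\ge\frac{(1-c_0(t))^2}{Q\bar N}.$$
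Jensen's inequality and the independence of the $\boldsymbol z_k$ now give
$$\mathbb E\|\boldsymbol\theta(t)-\boldsymbol\theta^*\|^2\ge\sigma^2\sum_k\Big(y_k(t)-\frac1N\Big)^2=\sigma^2\Big(\|\boldsymbol y(t)\|^2-\frac{1-2c_0(t)}N\Big).$$
This proves (5).

For the converse, the iteration is $\boldsymbol\theta(t+1)=(1-\alpha)\boldsymbol\theta(t)+\alpha\sum_kw_k(t)\boldsymbol z_k$. Its inputs are i.i.d. given the data. The limiting error is therefore
$$\sigma^2\Big(\|\boldsymbol\pi\|^2-\frac1N\Big)+\frac{\alpha\sigma^2}{2-\alpha}\,\mathbb E\|\boldsymbol w(\Pi)-\boldsymbol\pi\|^2,$$
and the second term is at most $\alpha\sigma^2$. ∎

### D. Proof of Theorem 4

We use a concentration estimate that follows from a standard inequality for monotone events.

**Lemma 2.** *If $N\ge4R^2$ and $0<\beta\le1$, every ready set and fixed score satisfy*
$$\sum_SP(S)^\beta\le4^\beta(2^\beta-1)^{-R}.$$

*Proof.* See Section VII-H. ∎

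Let $V$ be the union of the sets with $P(S)>2R/N$. There are fewer than $N/(2R)$ such sets, so $|V|\le N/2$. By Lemma 2 with $\beta=1/2$, the remaining sets have total probability at most
$$2(\sqrt2+1)^R\sqrt{2R/N}\le\sqrt{8R6^R/N}\le1/\kappa.$$
Writing $\pi(V)=\sum_{k\in V}\pi_k$, we have $s:=\pi(V)\ge1-1/\kappa$.

Every $\pi_k$ is at most $1/R\le1/2$. A greedy split of $V$ into $V_+$ and $V_-$ therefore gives $|\pi(V_+)-\pi(V_-)|\le1/2$. Put $\delta=(\pi(V_+)-\pi(V_-))/s$.

We define the losses on two coordinates and add $\mu\theta_i^2/2$ for each further coordinate. Let $F_k=\frac12(\boldsymbol\theta-\boldsymbol z_k)^T\boldsymbol H_k(\boldsymbol\theta-\boldsymbol z_k)$ and $g=\mu\sqrt{\kappa-2}$. For $k\in V_\pm$, take
$$\boldsymbol H_k=\begin{pmatrix}2\mu&\pm g\\\pm g&L-\mu\end{pmatrix},\qquad\boldsymbol z_k=\begin{pmatrix}0\\\pm\sqrt\zeta\end{pmatrix}.$$
These matrices have eigenvalues $\mu$ and $L$. For $k\notin V$, take
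$$\boldsymbol H_k=L\boldsymbol I,\qquad\boldsymbol z_k=-\frac{\sum_{j\in V}\boldsymbol H_j\boldsymbol z_j}{L(N-|V|)}.$$
The last vector has norm at most $\sqrt\zeta$. Hence $\boldsymbol\theta^*=\boldsymbol 0$ and the heterogeneity is $\zeta$.

Let $\bar{\boldsymbol H}=\sum_k\pi_k\boldsymbol H_k$ and $\boldsymbol h=\sum_k\pi_k\boldsymbol H_k\boldsymbol z_k$. By the independence shown in Section VII-C,
$$\mathbb E\boldsymbol\theta(t+1)=\mathbb E\boldsymbol\theta(t)-\frac{\alpha\,\mathbb E[r_t]}d\big(\bar{\boldsymbol H}\,\mathbb E\boldsymbol\theta(t)-\boldsymbol h\big).$$
Thus $\mathbb E\boldsymbol\theta(t)\to\boldsymbol\theta_\infty=\bar{\boldsymbol H}^{-1}\boldsymbol h$.

Take $\boldsymbol v=(1,-\delta g/(L-\mu))^T$, which has norm at most $1.01$. The devices in $V$ contribute $s\,(2\mu-\delta^2g^2/(L-\mu),\,0)^T$ to $\bar{\boldsymbol H}\boldsymbol v$, a vector of norm at most $2\mu$. They contribute $sg(1-\delta^2)\sqrt\zeta$ to $\boldsymbol v^T\boldsymbol h$. Since $(1-s)L\le\mu$, the other devices contribute at most $1.01\mu$ and $1.01\mu\sqrt\zeta$ in magnitude, respectively.

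Using $s\ge0.99$, $|\delta|\le0.506$ and $\kappa\ge100$, we obtain
$$\|\boldsymbol\theta_\infty\|\ge\frac{|\boldsymbol v^T\boldsymbol h|}{\|\bar{\boldsymbol H}\boldsymbol v\|}\ge\frac{0.72\sqrt\kappa-1.01}{3.01}\sqrt\zeta\ge\frac{\sqrt{\kappa\zeta}}5.$$
Jensen's inequality completes the proof. ∎

### E. Proof of Theorem 5

Give $\boldsymbol\phi$ a centered Gaussian prior with covariance $(\tau^2/d)\boldsymbol I$. The schedule is independent of the data. Given the data of $D$ devices, the posterior covariance of $\boldsymbol\theta^*$ has trace
$$\Big(\frac{N-D}N\Big)^2\frac1{D/\sigma^2+1/\tau^2}+\frac{(N-D)\sigma^2}{N^2}.$$
As $\tau\to\infty$, this tends to $\sigma^2(1/D-1/N)$. The worst-case risk is at least the Bayes risk, so Jensen's inequality gives (6).

For each ready set, the expected number of distinct sets scheduled in at most $2^\ell$ rounds is at most
$$\sum_S\min\{1,2^\ell P(S)\}\le2^{\ell\beta}\sum_SP(S)^\beta\le\frac{4\cdot2^{\ell\beta}}{(2^\beta-1)^R},$$
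by Lemma 2. Choose $2^\beta=\ell/(\ell-R)\in(1,2]$. The bound becomes
$$\frac{4\,\ell^\ell}{R^R(\ell-R)^{\ell-R}}\le4\sqrt{8R}\binom\ell R,$$
where the inequality is the Stirling estimate in [13, Ch. 10, Lemma 7]. Multiplying by $R$ and summing over the ready sets proves (7).

For the converse, consider the $\binom\ell R$ paths with $j_1+\cdots+j_R\le\ell$. By (10), for large $N$ each is scheduled within $2^\ell$ rounds with probability at least $1/2$. Let $Z$ count those that are, so that $\mathbb EZ\ge\frac12\binom\ell R$.

The indicators of these events are pairwise negatively correlated, because $(1-x-y)^t\le(1-x)^t(1-y)^t$ for probabilities $x,y$ of disjoint events. Hence $\operatorname{Var}Z\le\mathbb EZ$. Since $D(t)\ge\max\{Z,1\}$, Chebyshev's inequality yields
$$\mathbb E\frac1{D(t)}\le\frac2{\mathbb EZ}+\mathbb P\Big(Z<\frac{\mathbb EZ}2\Big)\le\frac6{\mathbb EZ}\le\frac{12}{\binom\ell R}.$$
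The average over the scheduled devices has error $\sigma^2(\mathbb E[1/D(t)]-1/N)$. ∎

### F. Proof of Theorem 6

The vectors $\boldsymbol\xi_k=\boldsymbol b_k-\boldsymbol 1/\omega$ lie in a space of dimension $q=\omega-1$. Define $\delta$ by $\delta^q=N^{1/4-R}$, and call an $R$-set $S$ *good* if $\|\sum_{k\in S}\boldsymbol\xi_k\|\le\delta$. Constants below may depend on $R$, $\omega$ and the density.

A given set is good with probability at least a constant times $\delta^q$. Indeed, with constant probability, $R-1$ of its vectors lie in a small fixed ball around zero. The last vector must then fall in a ball of radius $\delta$ on which its density is bounded below.

Two distinct sets are both good with probability $O(\delta^{2q})$. To see this, choose from each a device that is absent from the other, condition on all remaining vectors, and use the upper bound on the density. There are $O(N^{2R-1})$ intersecting pairs. The expected number of intersecting pairs of distinct good sets is therefore $O(N^{-1/2})$.

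Let $Z$ be the number of good sets. Its mean is at least a constant times $N^{1/4}$. Disjoint sets are good independently, so $\operatorname{Var}Z\le\mathbb EZ+O(N^{-1/2})$. Thus $Z\to\infty$ in probability. Good sets precede all other sets, so for each fixed $m$, the first $m$ sets $S_1,\dots,S_m$ are pairwise disjoint with probability tending to one.

On this event, $P(S_j)$ for $j\le m$ is the same as under the block score, and it tends to $p_j$ by (9). Put $A_m=R^{-1}\sum_{j\le m}P(S_j)^2$. Every weight rule has $\|\boldsymbol\pi\|^2\ge A_m$. For equal weights, the triangle inequality also gives
$$\|\boldsymbol\pi\|\le\sqrt{A_m}+1-\sum_{j\le m}P(S_j).$$
Letting $N\to\infty$ and then $m\to\infty$ proves part 1.

Since $D(t)\le Rt$, the same limits give
$$\mathbb ED(t)\to R\sum_j\big[1-(1-p_j)^t\big].$$
With $j_0=\lceil2^R\ln t\rceil$, the sum is at most $j_0+t(1-2^{-R})^{j_0}\le2^R\ln t+2$. This proves part 2. ∎

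### G. Proof of Lemma 1

For $i\in S$, define
$$\rho_n=\mathbb P(S\subseteq X)=\binom MR\Big/\binom nR,\qquad\rho_n'=\mathbb P(X\cap S=S\setminus\{i\})=\rho_n\frac{n-M}{M-R+1}.$$
Note that $\rho_n\ge\rho_N=1/\Lambda_2$.

Generate $X$ by drawing $X\cap S$ and, independently, a uniform permutation of $\mathcal K\setminus S$. Complete $X$ with the first $M-|X\cap S|$ devices of the permutation. Let $Y$ and $Y^+$ consist of its first $M-R$ and $M-R+1$ devices. We prove (8) conditionally on the permutation. Let $T=f(Y\cup S)$, so that $T\preceq S$.

*Case 1: $T=S$.* The event $S\subseteq X$ contributes $R\rho_n\ge R/\Lambda_2$ to the left side of (8), which suffices.

*Case 2: $T\prec S$, and $Y^+$ contains an $R$-set preceding $S$.* If $S\subseteq X$, then $f(X)=T$. Otherwise $X\supseteq Y^+$. In both situations $f(X)\prec S$, so the right side of (8) is zero.

*Case 3: $T\prec S$, and $Y^+$ contains no $R$-set preceding $S$.* Then $u=|T\cap S|$ satisfies $1\le u\le R-1$. The event $S\subseteq X$ contributes $u\rho_n$.

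For each of the $R-u$ devices $i\in S\setminus T$, consider the event $X\cap S=S\setminus\{i\}$. On it, $X=Y^+\cup(S\setminus\{i\})$ contains $T$, so $f(X)\prec S$. Hence $f(X)\not\subseteq Y^+$, and $f(X)$ meets $S$. Each such event contributes at least $\rho_n'$. It remains to show that
$$u\rho_n+(R-u)\rho_n'\ge R/\Lambda_2.\tag{11}$$

The left side of (11) is affine in $u$, and the inequality holds at $u=R$. At $u=1$, the left side equals
$$\psi(n)=\frac{\rho_n\Delta_n}{M-R+1},\qquad\Delta_n=M-R+1+(R-1)(n-M).$$
In this case $R\ge2$, so $\Delta_n\ge n-R+1$. Therefore
$$\frac{\psi(n+1)}{\psi(n)}=\frac{n+1-R}{n+1}\Big(1+\frac{R-1}{\Delta_n}\Big)\le\frac n{n+1}<1.$$
Finally, $N=2M$ gives $\rho_N'\ge\rho_N$. Thus $\psi(n)\ge\psi(N)\ge R/\Lambda_2$, which proves (11). ∎

### H. Proof of Lemma 2

If $n\le M$, the sum equals one and the claim holds. Otherwise put $p=M/n\in[1/2,1)$.

Let $Y_x$ contain each device of $\mathcal K$ independently with probability $x$. Let $P_x(S)$ be the probability that $|Y_x|\ge R$ and $f(Y_x)=S$. Then
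$$P_x(S)=x^Rh_S(x),\qquad h_S(x)=\mathbb P(f(Y_x\cup S)=S).$$
The event defining $h_S$ is increasing in the set of absent devices.

We use [12, Theorem 2.38]: if $H(y)$ is the probability of an increasing event in finitely many independent bits of mean $y\in(0,1)$, then $H(y^\nu)\le H(y)^\nu$ for every $\nu\ge1$. Take $y=(1-p)^\beta$ and $\nu=1/\beta$. With $p'=1-(1-p)^\beta$, this gives $h_S(p)^\beta\le h_S(p')$. Hence
$$\sum_SP_p(S)^\beta\le\Big(\frac{p^\beta}{p'}\Big)^R\sum_SP_{p'}(S)\le\Big(\frac{p^\beta}{p'}\Big)^R\le(2^\beta-1)^{-R}.\tag{12}$$
For the last step, the derivative of $p^\beta/p'$ with respect to $p$ has the sign of $1-(1-p)^{\beta-1}\le0$, so the ratio is largest at $p=1/2$.

It remains to compare $P$ with $P_p$. For $m\le M$, a uniform $m$-subset of $\mathcal K$ can be drawn by deleting $M-m$ random devices from $X$. If $f(X)=S$ and no device of $S$ is deleted, the selected set is still $S$. By the union bound,
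$$P_p(S)\ge P(S)\Big[\mathbb P(|Y_p|\le M)-\frac RM\,\mathbb E(M-|Y_p|)_+\Big].$$
An integer mean of a binomial distribution is also a median [14], so the first term in brackets is at least $1/2$. Also,
$$\mathbb E(M-|Y_p|)_+\le\tfrac12\sqrt{\operatorname{Var}|Y_p|}\le\sqrt N/4.$$
The bracket is thus at least $1/2-R/(2\sqrt N)\ge1/4$. Therefore $P(S)\le4P_p(S)$, and (12) proves the lemma. ∎
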